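# When Paying Creators for Training Data Cannot Harm Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Manzoor, Yang and Yao (2026) show in a two-creator Hotelling model that sharing AI revenue with creators increases displacement and harms consumers. We determine which demand systems permit such harm. A platform prices AI-generated content and the substitute content of any number of creators, who withdraw their training data if they exit. Compensation shares AI revenue at the content royalty rate. It is *adequate* if it secures every creator's participation and data at revenue-maximizing prices. Under a homotheticity condition that logit, nested logit, linear and CES demand satisfy, adequate compensation never harms consumers. It also gives them at least as much surplus as any other revenue-based rule without opt-out under which scaling up revenues benefits the platform and hurts no creator. Among regular demand systems, which are smooth and have concave revenue, the condition is also necessary. When it fails, there are markets in which adequate compensation lowers both consumer and total surplus. When consumer surplus depends only on AI sales and total human sales, we also characterize the regular demand systems under which adequate compensation can raise AI's share of sales and harm consumers at the same time.

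*Keywords:* Generative AI; Training Data; Revenue Sharing; Multiproduct Pricing; Consumer Surplus

## 1 Introduction

A platform that trains generative AI on its creators' work has to keep those creators from leaving. It can pay them for their data, or it can set prices that leave them enough customers. Luo et al. (2026) discovered that the first method relieves the platform of the second. In their model, compensation lets the platform raise the price of human content and move its buyers to AI. Creators gain, total surplus rises, and consumers lose. Policymakers therefore appear to face a choice between creators and consumers. Whether they do depends on how far this conclusion extends beyond two creators on a line.

We show that the conclusion about consumers reverses under the standard demand systems of marketing and industrial organization, provided compensation is large enough to retain creators and their data. We also identify the property of demand on which the reversal depends. Keeping creators through their sales makes the platform value a dollar from one product differently from a dollar from another. When products are substitutes, any such disparity leads it to restrict sales further than an ordinary monopolist would, given the product mix. This happens whichever product is favored. Sharing AI revenue at the same rate as content revenue can remove the disparity.

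Our model has any number of creators, endogenous exit, and general demand for substitute products. We compare the two regimes of Luo et al. (2026): no compensation, and compensation with a right to opt out of training. We also consider every revenue-based rule without opt-out under which a proportional increase in revenues benefits the platform and hurts no creator. We call compensation *adequate* if all creators are willing to participate and contribute at prices that maximize total revenue, as they are in the main model of Luo et al.

Our first result is that, under a homotheticity condition on consumer surplus, none of these rules gives consumers more than adequate compensation does (Proposition 1). The condition holds for generalized extreme value (GEV) demand, which includes logit and nested logit, and for linear and CES demand. Under GEV and linear demand, AI revenue can be divided so that compensation is adequate whenever creators covered their costs before AI arrived (Proposition 2). In the logit case with a sufficiently capable AI, such compensation eliminates nearly all human sales while consumers' gain from it grows without bound (Corollary 2).

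Our second result is a converse. Among regular demand systems, which are smooth and have concave revenue, homotheticity is *necessary* for adequate compensation to be harmless to consumers in every market (Proposition 3). The same condition is necessary and sufficient for it never to lower total surplus when all creators would have stayed without it. An equivalent condition is that quality improvements in all products have the same *incidence*, meaning consumers' gain per dollar of additional revenue.

Two extensions explain when displacement harms consumers. Suppose demand is regular and consumer surplus depends only on AI sales and total human sales. Then adequate compensation that raises AI's share of sales is always harmless to consumers exactly when AI's incidence is everywhere at least that of human content (Proposition 4). If all consumers instead value AI equally, we recover the consumer loss of Luo et al. for any number of creators and any continuous distribution of tastes. This requires that all creators stay and that compensation lowers each one's content revenue (Proposition 5).

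### 1.1 Related Work

The closest paper is Luo et al. (2026), from which we take the two regimes and the idea that dependence on data makes a platform protect creators' sales. Other work studies copyright rules and incentives to create (Gans 2024, Yang and Zhang 2024, Achim 2026), data intermediaries (Dai et al. 2026), and compensation without AI detection (Chaimanowong 2026). These papers analyze particular market models. We ask which demand systems support a given welfare conclusion. The payments we construct to deter opting out are based on revenue lost to AI, as are the collective license payments in Achim (2026).

We build on the theory of multiproduct pricing. Armstrong and Vickers (2018) express consumer surplus as a function of quantities and introduce the class of demand systems for which it is homothetic. They show that a monopolist in this class chooses efficient relative quantities. The equivalence of the last two conditions in Proposition 3 is a close relative of that result. Our notion of incidence follows Weyl and Fabinger (2013). Our contribution is to show that homotheticity ranks consumer surplus across revenue-sharing arrangements, and that no other regular demand system guarantees this ranking.

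Unequal revenue weights also arise under collusion without side payments (Schmalensee 1987, Miklós-Thal 2011) and under differentiated taxation. Taxing one product of a monopolist can benefit consumers, a possibility known as Edgeworth's paradox (Armstrong and Vickers 2023). D'Annunzio and Russo (2022) give conditions under which ad valorem taxes raise the supply of both goods of a two-product monopolist. Our converse uses a related effect, with weights that come from creators' participation constraints.

## 2 Model Setup

A platform sells AI-generated content, indexed by $0$, and the content of creators $j\in N=\{1,\dots,n\}$. Let $E\subseteq N$ be the creators who participate and $S\subseteq E$ those whose content is used for training.

### 2.1 Consumers

Consumers obtain aggregate gross utility $u_S(x)$ from quantities $x\in X\subseteq\mathbb R^{n+1}_+$. The set $X$ is nonempty, convex and open relative to $\mathbb R^{n+1}_+$, and it contains every nonnegative vector below any of its points. With unit demand, $X=\{x\ge0:x_{\rm out}>0\}$, where $x_{\rm out}=1-\sum_jx_j$.

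Demand at prices $p\in[0,\infty]^{n+1}$ maximizes $u_S(x)-p\cdot x$. An infinite price withdraws a product. A *face* consists of the points of $X$ with a given support, and $X^\circ$ is the face with full support. Derivatives at a point are taken within its face.

**Assumption 1 (Substitutes).** *For each $S$, $u_S$ is continuous and concave, $u_S(0)=0$, and demand exists at all prices. On each face, $u_S$ is twice continuously differentiable and $B=-\nabla^2u_S$ is positive definite with positive entries. Demand for each product is nondecreasing in the other prices.*

If $x_j>0$, product $j$ sells at price $p_j(x)=\partial u_S/\partial x_j$ and earns $r_j(x)=x_jp_j(x)$. Otherwise $r_j(x)=0$. Any marginal costs are netted out of utility, prices and revenues. Total revenue and consumer surplus are

$$R(x)=\sum_{j=0}^nr_j(x),\qquad \mathrm{CS}(x)=u_S(x)-R(x).$$

Since $\nabla\mathrm{CS}=Bx$, consumers' marginal gain from a proportional expansion of sales is

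$$\Lambda(x)\equiv\frac{d}{dt}\mathrm{CS}(tx)\Big|_{t=1}=x^\top Bx.$$

We say that consumer surplus is **homothetic** if there is a strictly increasing function $\Phi$, the same for every $S$, such that

$$\Lambda(x)=\Phi(\mathrm{CS}(x))\quad\text{for all }x\in X.\tag{1}$$

Equation (1) says that bundles yielding equal surplus gain equally from a proportional expansion, as in Armstrong and Vickers (2018). Monotonicity of $\Phi$ amounts to concavity of revenue along rays.

### 2.2 Creators

Creator $j$ pays $c_j>0$ to participate and earns zero if she exits. A *rule* makes training a condition of participation, so $S=E$, and pays each participant an amount $T_j(E,r)$ that depends on the revenue vector. The platform keeps $\pi(E,r)=R-\sum_{j\in E}T_j(E,r)$. A rule is **admissible** if, for all $E$, all nonzero $r\ge0$ and all $t\in[0,1)$,

$$T_j(E,tr)\le T_j(E,r)\ \text{ for }j\in E,\qquad \pi(E,tr)<\pi(E,r).$$

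The *no compensation regime* (NC) is the rule $T_j=\alpha r_j$, where $\alpha\in(0,1)$ is the content royalty rate. It remains admissible if we add flat data fees. It also remains admissible if we add an AI royalty at any rate below one, divided by headcount, data valuation scores or content revenue.

In the *compensation regime* (C), every participant receives $\alpha r_j$ and chooses whether to contribute data. Contributors divide $\alpha r_0$ in fixed shares, which may depend on $S$. We write $\theta_j$ for the shares when $S=N$.

### 2.3 Platform

The platform cannot sell the content of absent creators, and it cannot sell AI-generated content if $S=\emptyset$. Subject to these restrictions, its prices can induce exactly those $x\in X$ with $r(x)\ge0$. We call these the *outcomes* for $(E,S)$.

**Assumption 2 (Training data).** *When $x_0=0$, $u_S(x)$ does not depend on $S$. Total revenue attains a maximum $R^*(E,S)$ over the outcomes for $(E,S)$, and this maximum is nondecreasing in $E$ and $S$.*

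Training may thus change both the AI's quality and how closely it substitutes for particular creators. We write $R^*=R^*(N,N)$ and maintain Assumptions 1 and 2 except in Section 4.2. The platform may price each creator separately. Corollary 2 and Proposition 5 also cover a common price for creators' content, as in Luo et al. (2026).

### 2.4 Timing and Equilibrium

Given the regime, the platform chooses prices and which creators to admit. Admitted creators simultaneously decide whether to participate and, under C, whether to contribute. Consumers then buy.

We let the platform select among the creators' pure-strategy Nash equilibria, in place of the Pareto selection of Luo et al. (2026). Under a rule, an equilibrium therefore maximizes $\pi$ over sets $E$ and outcomes for $(E,E)$, subject to $T_j\ge c_j$ for $j\in E$. Total surplus is $\mathrm{TS}=\mathrm{CS}+R-\sum_{j\in E}c_j$.

Regime C is **adequate** if, at some prices that yield $R^*$ when $E=S=N$, it is a Nash equilibrium for all creators to participate and contribute. The platform always earns $(1-\alpha)R$ under C. Adequacy thus implies that an equilibrium exists and that every equilibrium has $R=R^*$.

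## 3 Main Analysis

We first derive a restriction on prices that holds under every admissible rule. We then use it to rank the regimes under homotheticity, and show that the ranking fails for all other regular demand systems. Superscripts $NC$ and $C$ denote equilibrium values, and comparisons apply to all equilibria.

### 3.1 Pricing Without Compensation and Under Other Rules

**Lemma 1 (The cost of unequal revenue weights).** *Let $x$ be an equilibrium outcome under an admissible rule. There are weights $w_j>0$ on the products that sell such that*

$$R(x)-\Lambda(x)=\sum_{j<k}B_{jk}x_jx_k\frac{(w_j-w_k)^2}{w_jw_k}\ \ge\ 0.\tag{2}$$

*If an outcome $x$ maximizes total revenue for some $(E,S)$, then $R(x)=\Lambda(x)$.*

*Proof.* See Appendix B.1.

The left side of (2) equals $x\cdot\nabla R$, the marginal revenue from expanding all sales in proportion. An ordinary monopolist sets it to zero. A platform with unequal weights stops while expansion would still increase both revenue and consumer surplus.

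Under NC, the weights differ for two reasons. The platform keeps more of each AI dollar, and it places extra value on the revenue of creators who are about to leave. These forces push displacement in opposite directions, but any remaining disparity enters (2) with the same sign.

### 3.2 With Compensation (C)

**Proposition 1 (Adequate compensation is best for consumers).** *Suppose consumer surplus is homothetic, and let $\mathrm{CS}^*=\Phi^{-1}(R^*)$.*

1. ***All rules.*** *Every equilibrium of every admissible rule has $\mathrm{CS}\le\mathrm{CS}^*$, with equality if and only if $R=R^*$.*
2. ***Compensation.*** *If C is adequate, then $\mathrm{CS}^C=\mathrm{CS}^*\ge\mathrm{CS}^{NC}$. If all creators also participate under NC, then $\mathrm{TS}^C\ge\mathrm{TS}^{NC}$.*
3. ***Strict gains.*** *The inequalities in part 2 are strict if $R^{NC}<R^*$. This holds whenever, under NC, the AI sells and some creator earns more than her cost.*

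*Proof.* See Appendix B.2.

Proposition 1 does not require us to know which creators stay under the alternative rule or whose participation constraints bind. It also says that, on consumer surplus, no admissible rule improves on adequate compensation, however finely it attributes AI revenue to data.

The same argument shows that any revenue lost through distorted prices can be recovered to everyone's benefit. A *pooled rule* pays participants fixed fractions of total revenue.

**Corollary 1 (Gains for all parties).** *Suppose consumer surplus is homothetic. Take an equilibrium of an admissible rule with participants $E$, positive profit and $R<R^*(E,E)$. Some admissible pooled rule has an equilibrium in which profit, consumer surplus and the payoff of every creator in $E$ are all strictly higher.*

*Proof.* See Appendix B.2.

### 3.3 Standard Demand Systems

We consider three families.

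- **GEV** (McFadden 1978). Consumers have unit demand, valuations have a positive density, and consumer surplus is $\log(1+G(e^{-p_0},\dots,e^{-p_n}))$. The function $G$ is homogeneous of degree one and smooth on each face of the orthant, with nonpositive cross partial derivatives.
- **Linear.** Utility is $q\cdot x-\frac12x^\top Bx$, where $q\ge0$ and the constant matrix $B$ is consistent with Assumption 1.
- **CES.** Utility is $(\sum_ja_jx_j^\mu)^\nu-k\cdot x$, where $\mu,\nu\in(0,1)$, $a_j>0$, and $k_j>0$ is a marginal cost.

Subject to Assumption 2, $G$, $q$, $B$ and $a$ may depend on $S$ in any way. Let $r^{\rm pre}$ be the revenue vector that maximizes total revenue without AI. Following Luo et al. (2026), we say *benchmark participation* holds if $\alpha r_j^{\rm pre}\ge c_j$ for all $j\in N$.

**Proposition 2 (Standard demand).** *In these families, consumer surplus is homothetic with $\Phi(s)=e^s-1$, $\Phi(s)=2s$ and $\Phi(s)=\mu\nu s$, respectively. Under GEV or linear demand, benchmark participation implies that C is adequate for some shares $\theta$.*

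*Proof.* See Appendix B.3.

Logit demand shows that consumers can gain just when compensation displaces creators most. Let $G(y)=\sum_je^{q_j}y_j$, with AI quality

$$q_0=q^{\rm base}+\sum_{j\in S}\tau_j,\qquad\tau_j\ge0.\tag{3}$$

**Corollary 2 (More displacement and higher consumer surplus).** *Consider logit demand with benchmark participation and shares $\theta_j$ proportional to $e^{q_j}$. With or without a common price for creators' content, $\mathrm{CS}^C\ge\mathrm{CS}^{NC}$. As $q^{\rm base}\to\infty$:*

1. *Under C, creators' total sales tend to zero and consumer surplus tends to infinity.*
2. *Under NC, creators' total sales stay bounded away from zero and consumer surplus stays bounded.*

*Proof.* See Appendix B.3.

A creator who lives on her sales cannot survive next to an AI that offers consumers a very good deal. Under NC, the platform therefore prices the AI high enough to keep most of its improvement from reaching consumers. Compensation removes this need.

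### 3.4 When Compensation Can Harm Consumers

We now fix consumers' tastes and let the rest of the market vary. Call a utility function $u$ **regular** if:

- $u(x)+q\cdot x$ satisfies Assumption 1 for every $q\in\mathbb R^{n+1}$;
- on each face, $u$ is three times continuously differentiable and $M=-\nabla^2R$ is positive definite;
- consumer surplus is unbounded along each ray from the origin in $X$.

A *market generated by $u$* has $u_S(x)=u(x)+q\cdot x$, with $q_0$ given by (3). The qualities, data contributions $\tau_j$, costs $c_j$ and shares $\theta_j$ are arbitrary, and $\alpha$ is fixed. As functions of $x$, the objects $\mathrm{CS}$, $\Lambda$, $B$ and $M$ are the same in all these markets.

Every $x\in X^\circ$ maximizes revenue for some qualities. A marginal increase in $q_j$ then raises maximal revenue by $x_j$ and moves the maximizer by the $j$th column of $M^{-1}$. We define the **incidence** of product $j$ as consumers' gain per dollar of additional revenue:

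$$\gamma_j(x)=\frac{(M^{-1}Bx)_j}{x_j}.$$

**Proposition 3 (Characterization).** *For regular $u$ and any $\alpha\in(0,1)$, the following are equivalent.*

1. *In every market generated by $u$ in which C is adequate, $\mathrm{CS}^C\ge\mathrm{CS}^{NC}$.*
2. *In every such market, $\mathrm{TS}^C\ge\mathrm{TS}^{NC}$ whenever all creators participate under NC.*
3. *At every $x\in X^\circ$, $\gamma_0(x)=\gamma_1(x)=\dots=\gamma_n(x)$.*
4. *Consumer surplus is homothetic.*

*Proof.* See Appendix B.5.

In the markets we construct when homotheticity fails, every creator contributes in both regimes, so the harm comes entirely from pricing. A small disparity in revenue weights has only a second-order effect in (2). It changes the product mix at first order, and consumers benefit from some such change unless all incidences coincide.

Small departures from homotheticity permit only small losses. If $\Phi(\mathrm{CS})\le\Lambda\le(1+\varepsilon)\Phi(\mathrm{CS})$ everywhere and C is adequate, Lemma 1 gives $\Phi(\mathrm{CS}^{NC})\le R^*\le(1+\varepsilon)\Phi(\mathrm{CS}^C)$.

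## 4 Extensions

Customization may make tastes for AI-generated content less dispersed than tastes for human content. We now examine how such differences determine whether displacement harms consumers.

### 4.1 Unequal Incidence

Let $Y=\sum_{j\ge1}x_j$ denote human sales and $\gamma_H=\sum_{j\ge1}x_j\gamma_j/Y$ their average incidence. AI's share of sales is $x_0/(x_0+Y)$, taken to be zero at $x=0$.

We suppose that consumer surplus depends only on $(x_0,Y)$. This holds, for example, when consumers make logit choices among creators but differ in their overall tastes for AI and for human content.

**Proposition 4 (When displacement is harmless).** *Let $u$ be regular, with consumer surplus depending only on $(x_0,Y)$. The following are equivalent.*

1. *In every market generated by $u$ in which C is adequate, $\mathrm{CS}^C\ge\mathrm{CS}^{NC}$ whenever AI's share of sales is higher under C than under NC.*
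2. *At every $x\in X^\circ$, $\gamma_0(x)\ge\gamma_H(x)$.*

*Proof.* See Appendix B.6.

For an example, take $\sigma_0,\sigma_H\ge0$ and

$$u(x)=-(1+\sigma_0)x_0\log x_0-(1+\sigma_H)\sum_{j\ge1}x_j\log x_j-x_{\rm out}\log x_{\rm out}.\tag{4}$$

This is logit demand when $\sigma_0=\sigma_H=0$, and larger values represent more dispersed tastes. Appendix B.6 shows that $\gamma_H-\gamma_0$ has the sign of $\sigma_H-\sigma_0$. In this family, adequate compensation can both raise AI's share and harm consumers exactly when tastes for AI are the less dispersed.

### 4.2 AI That All Consumers Value Equally

We finally drop Assumption 1 and remove all dispersion in tastes for AI. Consumers have unit demand and value the fully trained AI at $z>0$. They buy it when indifferent between it and the outside option. Their valuations $v_j$ for creators' content are integrable, and each $v_j$ and each $v_j-v_k$ with $j\ne k$ has an atomless distribution.

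**Proposition 5 (Uniform valuations of AI).** *Suppose all creators participate and contribute in both regimes, prices under C maximize total revenue, and $r_j^C\le r_j^{NC}$ for all $j\in N$. With or without a common price for creators' content, almost every consumer is weakly worse off under C. If $r_j^C<r_j^{NC}$ for some $j\in N$, then $\mathrm{CS}^C<\mathrm{CS}^{NC}$.*

*Proof.* See Appendix B.7.

The main model of Luo et al. (2026) meets these conditions. Given that creators lose content revenue, uniform valuations of AI are thus enough to produce its consumer loss, whatever the number of creators or the geometry of tastes.

## 5 Conclusion

Paying creators for training data need not come at consumers' expense, even when it accelerates displacement. Under homothetic consumer surplus, adequate compensation at the content royalty rate is at least as good for consumers as any admissible rule. Among regular demand systems, homotheticity is exactly what guarantees that consumers do not lose.

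This matters for empirical work. A counterfactual that compares adequate compensation with no compensation in this model cannot find consumer harm under logit, nested logit, linear or CES demand, whatever the estimates. Detecting the harm identified by Luo et al. (2026) requires a specification in which incidence can differ across products.

Our analysis has several limitations. We do not rank the regimes when compensation is inadequate. Admissible rules depend on revenues, which excludes price caps and per-generation fees. When marginal costs are positive, royalties must be computed on net revenue. We also take creators' quality as given and consider a single platform that sets all prices.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $E$, $S$ | Participants; creators whose content trains the AI |
| $r_j$, $R$, $R^*$ | Product revenue; total revenue; maximal total revenue |
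| $B$, $M$ | $-\nabla^2u_S$; $-\nabla^2R$ |
| $\Lambda$, $\Phi$ | $x^\top Bx$; the function in (1) |
| $\gamma_j$, $\gamma_H$ | Incidence of product $j$; average incidence of human content |
| $J$ | Jacobian of $r$ on a face, $\operatorname{diag}(p)-\operatorname{diag}(x)B$ |
| $e_j$, $\mathbf 1$ | Unit vector; vector of ones |

## Appendix B: Proofs

We use two standard results.

- *Gordan's theorem.* For a real matrix $J$, either $Jd$ is strictly positive for some $d$, or $J^\top w=0$ for some nonzero $w\ge0$.
- *Convergence of derivatives* (Rockafellar 1970, Theorem 25.7). If differentiable concave functions on an open interval converge pointwise to a differentiable function, their derivatives converge uniformly on compact subintervals.

### B.1 Proof of Lemma 1

We fix $(E,S)$ and write $u=u_S$. We first show that the platform can discard revenue product by product.

**Lemma B.1.** *The map $r$ is continuous on $X$, and $r_j$ is nonincreasing in $x_k$ for $k\ne j$. If $y$ is an outcome and $0\le\rho\le r(y)$, some outcome has revenue vector $\rho$.*

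*Proof.* Let $x^m\to x$. If $x_j>0$, convergence of derivatives for the functions $t\mapsto u(t,x^m_{-j})$ gives $r_j(x^m)\to r_j(x)$. If $x_j=0$, concavity gives, for large $m$,

$$u(x^m+x_j^me_j)-u(x^m)\le r_j(x^m)\le u(x^m)-u(x^m-x_j^me_j),$$

and both bounds tend to zero. Thus $r$ is continuous. On $X^\circ$ we have $\partial r_j/\partial x_k=-x_jB_{jk}<0$, and monotonicity extends to $X$ by continuity.

Let $y'$ minimize the sum of coordinates on the nonempty compact set $\{x:0\le x\le y,\ r(x)\ge\rho\}$. If $r_j(y')>\rho_j$, then $y_j'>0$, and slightly reducing $y_j'$ preserves every constraint. This contradicts minimality, so $r(y')=\rho$. ∎

*Proof of Lemma 1.* Let $x$ be an equilibrium outcome of an admissible rule or a revenue maximizer. The case $x=0$ is trivial. Otherwise we work on the face of $x$.

*Step 1 (Revenues cannot all rise).* Suppose $Jd$ is strictly positive. For small $\varepsilon>0$, $y=x+\varepsilon d$ is an outcome with $r_j(y)>r_j(x)$ on the support of $x$.

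If $r(x)\ne0$, Lemma B.1 gives an outcome with revenues $t\,r(x)$ for some $t>1$. If $r(x)=0$, then $r(x)=0\cdot r(y)$ with $r(y)\neq0$. In both cases $r(x)$ is a multiple, with factor in $[0,1)$, of a nonzero attainable revenue vector. Moving to that vector raises total revenue. By admissibility it also raises profit and keeps every participant. This contradicts the choice of $x$.

*Step 2 (Weights).* By Gordan's theorem, some nonzero $w\ge0$ satisfies

$$w_jp_j=\sum_kB_{jk}w_kx_k$$

for every $j$ in the support. The right side is positive because every entry of $B$ is. Hence $w_j>0$ and $p_j>0$.

*Step 3 (The identity).* Multiply by $x_j/w_j$ and sum over $j$:

$$R=\sum_{j,k}B_{jk}x_jx_k\frac{w_k}{w_j}=x^\top Bx+\sum_{j<k}B_{jk}x_jx_k\Big(\frac{w_k}{w_j}+\frac{w_j}{w_k}-2\Big).$$

This is (2). The symmetrization is a familiar step in the Perron–Frobenius theory of symmetric matrices.

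*Step 4 (Revenue maximizers).* As prices are positive, all nearby points of the face are outcomes. At a revenue maximizer we therefore have $\nabla R=p-Bx=0$, so $R=\Lambda$. ∎

When $p=Bx$, the matrix $J\operatorname{diag}(x)$ is symmetric, with zero row sums and off-diagonal entries $-B_{jk}x_jx_k<0$. It is the Laplacian of a connected weighted graph. At a nonzero revenue maximizer, then,

$$\ker J=\operatorname{span}(x),\qquad\operatorname{range}J=\mathbf 1^\perp.\tag{B.1}$$

### B.2 Proof of Proposition 1 and Corollary 1

*Parts 1 and 2.* By Lemma 1 and (1), every outcome with revenue $R^*$ has $\Phi(\mathrm{CS})=R^*$. This shows that $\mathrm{CS}^*$ is well defined and that $\mathrm{CS}^C=\mathrm{CS}^*$ when C is adequate. In an equilibrium of an admissible rule, Lemma 1 and Assumption 2 give

$$\Phi(\mathrm{CS})=\Lambda\le R\le R^*=\Phi(\mathrm{CS}^*).$$

As $\Phi$ is strictly increasing, $\mathrm{CS}\le\mathrm{CS}^*$, with equality exactly when $R=R^*$. If all creators participate under NC, then C has weakly higher consumer surplus and revenue and weakly lower participation costs. Total surplus is therefore weakly higher.

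*Part 3.* Strictness when $R^{NC}<R^*$ follows from the same inequalities. Suppose that $R^{NC}=R^*$, the AI sells, and $\alpha r_i>c_i$ for some $i\in E$. Every participant sells under NC, so the support is $E\cup\{0\}$.

By (B.1), some $d$ has $(Jd)_j=1$ for $j\ne i$ and $(Jd)_i=-|E|$. A small move along $d$ keeps every participant. It raises profit, $(1-\alpha)R+\alpha r_0$, at rate $\alpha$, a contradiction. ∎

*Proof of Corollary 1.* Let $\beta_j=T_j/R>0$ for $j\in E$, evaluated at the given equilibrium. Since profit is positive, $\beta=\sum_{j\in E}\beta_j<1$. Define a rule that divides the fraction $\beta$ of total revenue among the participating members of $E$ in proportion to $\beta_j$, and pays others nothing.

This rule is admissible, and only subsets of $E$ can participate. By Assumption 2, profit is at most $(1-\beta)R^*(E,E)$. The platform attains this bound by retaining $E$ and maximizing revenue, which multiplies its profit and every payment by $R^*(E,E)/R>1$. By Lemma 1, $\Phi(\mathrm{CS})$ rises from at most $R$ to $R^*(E,E)$. ∎

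### B.3 Proof of Proposition 2 and Corollary 2

Let $p^*$ yield $R^*$ when $E=S=N$, with revenues $r^*$. Let $\hat r_j$ be creator $j$'s revenue at these prices when the AI is withdrawn. By Assumption 1, $\hat r_j\ge r_j^*$.

**Lemma B.2 (Adequacy).** *Suppose $b_j\ge\max\{\hat r_j,c_j/\alpha\}$ for all $j\in N$, and $\sum_jb_j\le R^*$. Then there are shares with $r_j^*+\theta_jr_0^*\ge b_j$ for all $j\in N$, and any such shares make C adequate.*

*Proof.* The numbers $b_j-r_j^*$ are nonnegative and sum to at most $r_0^*$, so the shares exist. At $p^*$, creator $j$ receives at least $\alpha b_j\ge c_j$ and does not gain by exiting. If she opts out, she earns only her content royalty. Whatever the AI is trained on, withdrawing it would weakly raise her sales. By Assumption 2, her royalty is thus at most $\alpha\hat r_j\le\alpha b_j$. ∎

*Proof of Proposition 2.*

*Step 1 (GEV demand).* Here $u_S(x)$ is the largest total valuation obtainable by assigning mass $x_j$ to each product $j$. It is continuous and concave. On each face it has a supergradient $p$ at every $x$. Since ties have probability zero, $x$ is the demand at these possibly negative prices.

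With $y_j=e^{-p_j}$, we have $x_j=y_jG_j/(1+G)$ and $x_{\rm out}=1/(1+G)$. The symmetric matrix $\Delta=-\partial x/\partial p$ satisfies

$$\Delta_{jk}=\frac{y_jy_kG_{jk}}{1+G}-x_jx_k<0\quad(j\ne k),\qquad\Delta\mathbf 1=x_{\rm out}\,x,$$

where the second identity uses homogeneity. Thus $\Delta$ is strictly diagonally dominant and positive definite, and its inverse has positive entries. By the inverse function theorem, $u_S$ is smooth on the face with $B=\Delta^{-1}$. Assumption 1 holds, and

$$Bx=\mathbf 1/x_{\rm out},\qquad\Lambda=(1-x_{\rm out})/x_{\rm out}=G=e^{\mathrm{CS}}-1.$$

*Step 2 (Linear and CES demand).* Consumer surplus is $\frac12x^\top Bx$ and $(1-\mu\nu)(\sum_ja_jx_j^\mu)^\nu$, respectively. These functions are homogeneous of degrees $2$ and $\mu\nu$, which gives the stated $\Phi$.

*Step 3 (Adequacy).* Under GEV demand, $p=Bx$ implies that a revenue maximizer charges one price for all products sold. At a uniform positive price, revenue strictly increases in $G$, so every available product is offered. This applies both with and without AI.

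Without AI, creators' relative revenues are the same at every uniform price, by homogeneity. Hence $\hat r$ is proportional to $r^{\rm pre}$, and optimality of $r^{\rm pre}$ gives $\hat r\le r^{\rm pre}$.

Under linear demand, consumers facing $p^*=q/2$ maximize $\frac12(q\cdot x-x^\top Bx)=R(x)/2$. These prices therefore maximize revenue both with and without AI, so $\hat r=r^{\rm pre}$.

In both cases, Lemma B.2 applies with $b=r^{\rm pre}$. ∎

*Proof of Corollary 2.* Across creators, $r_j^*$ and $r_j^{\rm pre}$ are both proportional to $e^{q_j}$. Hence $r_j^*+\theta_jr_0^*=\theta_jR^*\ge r_j^{\rm pre}$, and C is adequate. The prices $p^*$ are uniform, so this remains true with a common price.

With a common price, the participants act as one logit product of quality $\log\sum_{j\in E}e^{q_j}$, and each earns a fixed fraction of its revenue. The proof of Lemma 1 applies to this product and the AI, and gives $e^{\mathrm{CS}^{NC}}-1\le R^{NC}\le R^*$. Thus $\mathrm{CS}^{NC}\le\mathrm{CS}^C$ under either pricing convention.

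Under C, we have $G=R^*$ and every price equals $1+R^*$. Hence $R^*e^{1+R^*}=\sum_{j=0}^ne^{q_j}$, and $\mathrm{CS}^C=\log(1+R^*)\to\infty$. Creators' sales are at most $\sum_{j\ge1}e^{q_j-q_0}\to0$.

Under NC, the benchmark prices yield positive profit, so some creator $j$ participates in equilibrium. Her constraint is

$$c_j/\alpha\le p_jx_j=p_je^{q_j-p_j}e^{-\mathrm{CS}}.$$

This gives $\mathrm{CS}^{NC}\le\max_{k\in N}\{q_k-1+\log(\alpha/c_k)\}$. It also bounds $p_j$ above by a constant $\bar p_j$ independent of $q^{\rm base}$, so $x_j\ge c_j/(\alpha\bar p_j)$. ∎

### B.4 Markets Generated by Regular Demand

**Lemma B.3.** *Let $u$ be regular.*

(a) *On each face, $\nabla\Lambda=Mx$. Both $\mathrm{CS}$ and $\Lambda$ are continuous on $X$ and strictly increasing along rays.*

(b) *For $s>0$, the set $\{\mathrm{CS}=s\}$ meets each ray once. The point of intersection depends continuously on the ray, and is continuously differentiable in the ray within $X^\circ$.*

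(c) *Every generated market satisfies Assumption 2.*

*Proof.* (a) Differentiating $\Lambda=R-x\cdot\nabla R$ gives $\nabla\Lambda=Mx$. The radial derivatives $x^\top Bx$ and $x^\top Mx$ are positive. By Lemma B.1, $R$ and $\mathrm{CS}$ are continuous. Convergence of derivatives for the concave functions $t\mapsto R(tx)$ then shows that $\Lambda$ is continuous.

(b) Along each ray, $\mathrm{CS}$ increases strictly and continuously from zero to infinity. The crossing point is thus unique, and it is continuous in the ray because $\mathrm{CS}$ is continuous and $X$ is relatively open. Differentiability follows from the implicit function theorem.

(c) Outcomes form a closed subset of $\{\mathrm{CS}\le\max u_S\}$, which is compact by (b). Maximal revenue is therefore attained. Enlarging $E$ adds outcomes. Enlarging $S$ weakly raises $r_0(x)$ and leaves other revenues unchanged. ∎

The next lemma shows that participation constraints can move the NC outcome in any direction tangent to a level set of $\Lambda$.

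**Lemma B.4 (Constructing markets).** *Let $u$ be regular, $x^*\in X^\circ$ and $d\cdot\nabla\Lambda(x^*)=0$. For small $\varepsilon>0$ there are generated markets, differing only in participation costs, in which C is adequate and each regime has a unique equilibrium outcome. Both regimes have $E=S=N$, and*

$$x^C=x^*,\qquad x^{NC}=x^*+\varepsilon d+o(\varepsilon),\qquad R^{NC}=R^C+o(\varepsilon).$$

*Proof.*

*Step 1 (Qualities and training).* Choose $q$ so that total revenue under $u+q\cdot x$ has zero gradient at $x^*$. Set $\tau_j=\tau>0$ and $q^{\rm base}=q_0-n\tau$. Below, $q_0$, $r$ and $R$ refer to $S=N$.

Prices at $x^*$ are $Bx^*>0$, so $x^*$ is an outcome with revenues $r^*>0$. The function $R$ is concave on $X$ by continuity and strictly concave near $x^*$. Hence $x^*$ is its unique maximizer, and $R$ is bounded away from $R^*$ outside any neighborhood of $x^*$.

If $S\ne N$, Lemma B.1 and concavity bound AI revenue by $\sup_t\{f(t)-\tau t\}$, where $f(t)=u(te_0)+q_0t$. This supremum tends to zero as $\tau\to\infty$. Indeed, $f$ is continuous with $f(0)=0$, and $f(t)\le tf(\delta)/\delta$ for $t\ge\delta>0$. Fix $\tau$ so that the supremum is below $r_0^*/2$.

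*Step 2 (A weighted revenue maximizer).* Evaluate $J$ and $M$ at $x^*$. Since $x^*\cdot Md=0$, (B.1) gives $h$ with $J^\top h=Md$. As $J^\top\mathbf 1=0$, we may take $h_0=0$. Let $w=\mathbf 1+\varepsilon h$.

Fix a closed ball in $X^\circ$ around $x^*$ on which $r>0$. For small $\varepsilon$, $w\cdot r$ is strictly concave on this ball. By the implicit function theorem it has a critical point

$$x^\varepsilon=x^*+\varepsilon M^{-1}J^\top h+o(\varepsilon)=x^*+\varepsilon d+o(\varepsilon).$$

Every outcome satisfies $|w\cdot r-R|\le\varepsilon\|h\|_\infty R^*$. By Step 1, $x^\varepsilon$ is therefore the unique maximizer of $w\cdot r$ over all outcomes when $\varepsilon$ is small. Since $\nabla R(x^*)=0$, we have $R(x^\varepsilon)=R^*+o(\varepsilon)$.

*Step 3 (Equilibrium under NC).* Set $c_j=\alpha r_j(x^\varepsilon)>0$. When $E=N$, profit equals

$$w\cdot r(x)-\sum_{j\ge1}(\alpha+\varepsilon h_j)r_j(x).$$

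The coefficients $\alpha+\varepsilon h_j$ are positive for small $\varepsilon$, and participation requires $r_j(x)\ge r_j(x^\varepsilon)$. Hence $x^\varepsilon$ is the unique optimum with $E=N$. Its profit tends to $(1-\alpha)R^*+\alpha r_0^*$ as $\varepsilon\to0$. By Step 1 and Assumption 2, any smaller $E$ yields at most $(1-\alpha)R^*+\alpha r_0^*/2$. Thus $x^{NC}=x^\varepsilon$.

*Step 4 (Equilibrium under C).* Withdrawing the AI gives an outcome other than $x^*$, so $\sum_j\hat r_j<R^*$. Let $b_j=\hat r_j+(R^*-\sum_k\hat r_k)/n$. Then $b_j>r_j^*$, so $b_j\ge c_j/\alpha$ for small $\varepsilon$. Lemma B.2 gives adequate shares that do not depend on $\varepsilon$.

Every equilibrium outcome under C then earns $R^*$. It would earn at least as much with $S=N$, so it equals $x^*$. Since $x^*\in X^\circ$ and $\tau>0$, this forces $E=S=N$. ∎

### B.5 Proof of Proposition 3

*Step 1 (4 implies 1 and 2).* This is Proposition 1, which applies by Lemma B.3(c).

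*Step 2 (Each of 1 and 2 implies 3).* The incidences at $x$ are equal exactly when $\nabla\mathrm{CS}=Bx$ is a multiple of $\nabla\Lambda=Mx$. If this fails at $x^*$, some $d$ has $d\cdot\nabla\Lambda(x^*)=0$ and $d\cdot\nabla\mathrm{CS}(x^*)>0$.

In the markets of Lemma B.4, participation costs are the same in both regimes. Hence $\mathrm{CS}^{NC}-\mathrm{CS}^C$ and $\mathrm{TS}^{NC}-\mathrm{TS}^C$ both equal $\varepsilon\,d\cdot\nabla\mathrm{CS}(x^*)+o(\varepsilon)$. This is positive for small $\varepsilon$, so conditions 1 and 2 both fail.

*Step 3 (3 implies 4).* Fix $s>0$. By Lemma B.3(b), $\{\mathrm{CS}=s\}\cap X^\circ$ is a connected differentiable hypersurface, dense in $\{\mathrm{CS}=s\}$. Under condition 3, the nonzero gradients of $\Lambda$ and $\mathrm{CS}$ are parallel. Thus $\Lambda$ is constant on this hypersurface and, by continuity, on the whole level set.

Call this value $\Phi(s)$, and set $\Phi(0)=0$. Then (1) holds. The function $\Phi$ is strictly increasing because $\Lambda$ and $\mathrm{CS}$ both strictly increase along a ray. ∎

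### B.6 Proof of Proposition 4

*Step 1 (A determinant identity).* Let $A$ be the matrix with $Ax=(x_0,Y)^\top$, and write $\mathrm{CS}(x)=s(Ax)$. Then $\Lambda(x)=\frac{d}{dt}s(tAx)|_{t=1}$ also has the form $\lambda(Ax)$. On $X^\circ$,

$$Mx=A^\top\nabla\lambda,\qquad Bx=A^\top\nabla s.$$

In particular, the partial derivatives $s_0$ and $s_Y$ are positive. The $2\times2$ matrix $Q=AM^{-1}A^\top$ is positive definite, with $Q\nabla\lambda=(x_0,Y)^\top$ and $Q\nabla s=(\gamma_0x_0,\gamma_HY)^\top$. Taking determinants gives

$$\det(Q)\,(\lambda_0s_Y-\lambda_Ys_0)=x_0Y(\gamma_H-\gamma_0).\tag{B.2}$$

*Step 2 (2 implies 1).* By Lemma B.3, each positive level curve of $s$ is parametrized continuously by AI's share in $[0,1]$. The share increases in the tangent direction $(s_Y,-s_0)$. By (B.2), $\lambda$ is nonincreasing in that direction. By continuity this extends to the endpoints.

Suppose AI's share is higher under C. If $x^{NC}=0$, there is nothing to prove. Otherwise let $y$ be the point on the ray through $x^C$ with $\mathrm{CS}(y)=\mathrm{CS}^{NC}$. The preceding paragraph and Lemma 1 give

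$$\Lambda(y)\le\Lambda(x^{NC})\le R^{NC}\le R^*=\Lambda(x^C).$$

Both $\Lambda$ and $\mathrm{CS}$ strictly increase along this ray, so $\mathrm{CS}^{NC}=\mathrm{CS}(y)\le\mathrm{CS}^C$.

*Step 3 (1 implies 2).* Suppose $\gamma_H>\gamma_0$ at $x^*\in X^\circ$. Choose $d$ with $Ad=(-\lambda_Y,\lambda_0)^\top$. Then $d\cdot\nabla\Lambda=0$, and $d\cdot\nabla\mathrm{CS}>0$ by (B.2). The derivative of AI's share along $d$ has the sign of

$$-Y\lambda_Y-x_0\lambda_0=-x^{*\top}Mx^*<0.$$

In the markets of Lemma B.4, compensation therefore raises AI's share and lowers consumer surplus. ∎

*Example (4).* Write $\sigma_j=\sigma_H$ for $j\ge1$. On each face,

$$B=\operatorname{diag}\Big(\frac{1+\sigma_j}{x_j}\Big)+\frac{\mathbf 1\mathbf 1^\top}{x_{\rm out}},\qquad M=B+\frac{\mathbf 1\mathbf 1^\top}{x_{\rm out}^2},\qquad\mathrm{CS}=-\log x_{\rm out}+\sigma_0x_0+\sigma_HY.$$

The matrix $B^{-1}$ has negative off-diagonal entries, and marginal utility tends to $-\infty$ as $x_{\rm out}\to0$ along rays. Hence $u$ is regular. We have $\Lambda=\mathrm{CS}+g(x_0+Y)$, where $g(t)=t/(1-t)+\log(1-t)$ and $g'>0$ on $(0,1)$. Therefore $\lambda_0s_Y-\lambda_Ys_0=(\sigma_H-\sigma_0)g'$, and (B.2) gives the stated sign.

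### B.7 Proof of Proposition 5

*Step 1 (The AI price).* If the AI price under C were below $z$, everyone would buy. Raising all prices by the difference would then increase revenue. If it were above $z$, lowering it to $z$ would leave utilities and creators' sales unchanged and would not reduce revenue. We may thus take it to be $z$.

Let $p$ now denote creators' prices, and let $D_j(p)$ be their demands when the AI is priced at $z$. Then $p^C$ maximizes

$$\sum_jp_jD_j(p)+z\Big(1-\sum_jD_j(p)\Big).$$

Whatever the AI price under NC, $p_j^{NC}D_j(p^{NC})\ge r_j^{NC}>0$.

*Step 2 (Comparing prices).* Let $\bar p_j=\max\{p_j^C,p_j^{NC}\}>0$. This is a common price if $p^C$ and $p^{NC}$ are. Each $D_j$ is nondecreasing in the other prices, so

$$\bar p_jD_j(\bar p)\ge\min\{r_j^C,r_j^{NC}\}=r_j^C.$$

Also $\sum_jD_j(\bar p)\le\sum_jD_j(p^C)$, because $\bar p\ge p^C$. Optimality of $p^C$ forces equality in all these inequalities.

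The revenue equalities give $D_j(\bar p)\le D_j(p^C)$ for every $j$, strictly if $\bar p_j>p_j^C$ and $D_j(p^C)>0$. Equality of total demand rules out the strict case. Hence $p_j^{NC}\le p_j^C$ for every creator who sells under C. Her buyers are weakly better off under NC. So are all other consumers, who obtain zero under C.

*Step 3 (Strictness).* If consumer surplus is the same in both regimes, utilities agree almost surely. For a consumer who buys from $j$ under NC, $v_j-p_j^{NC}$ then equals zero or $v_k-p_k^C$, where $k$ is her choice under C. By atomlessness, almost surely $k=j$ and the two prices agree. Thus $r_j^{NC}\le r_j^C$ for every $j$, which proves the last claim by contraposition. ∎

*The model of Luo et al. (2026).* In their Propositions 2 and 3, both creators contribute in both regimes, and prices under C maximize total revenue. Compensation eliminates the low-quality creator's content revenue. The high-quality creator's content revenue is $P(q_H-P)^+$. It also falls, since their equilibrium prices satisfy $|P^{NC}-q_H/2|<(q_H+q_L)/4\le P^C-q_H/2$. Proposition 5 therefore applies.
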